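\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\wh}{\widehat}
\newcommand{\nk}[1]{\|#1\|_{(k)}}
\newcommand{\Nk}[1]{\Big\|#1\Big\|_{(k)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\best}{best}

\title{A Short Proof for Outlier-Robust Sparse Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the theorems of Diakonikolas, Karmalkar, Kane, Price and Stewart on robust sparse mean estimation and robust sparse PCA. For the mean, we analyze one deterministic filter by an exchange argument: on the outliers, the test that the algorithm computes does nearly as well as the test in the unknown direction of its error. This yields a pair of inequalities from which both progress and accuracy follow, for every corruption rate $\eps<1/2$. For PCA, the same filtering step with three tests reaches error $O(\eps\log(1/\eps)/\rho)$, where $\rho$ is the spike strength, without bootstrapping. The sample size is $O(k^2\log d/\eps^2)$ in both cases, for sparsity $k$ and dimension $d$. Neither algorithm solves a convex program, and the original running time bound is retained.
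\end{abstract}

\section{Introduction}

\subsection{Background}

A $k$-sparse parameter of a Gaussian on $\R^d$ can be estimated from far fewer than $d$ samples. Robust sparse estimation asks for an efficient algorithm that keeps this saving when a constant fraction of the data is corrupted in the following sense.

\begin{definition}
Let $0<\eps<1/2$ and let $y_1,\dots,y_N$ be independent samples from a distribution $D$. An \emph{$\eps$-corrupted} set of samples from $D$ is obtained by changing at most $\eps N$ of these points. The changes are arbitrary and may depend on the entire sample.
\end{definition}

In \emph{robust sparse mean estimation}, $D=\cN(\mu,I)$ and we seek the $k$-sparse vector $\mu$. In \emph{robust sparse PCA}, $D=\cN(0,I+\rho vv^T)$ and we seek the $k$-sparse unit vector $v$. Following the dense estimators of~\cite{DKKLMS16,LRV16}, both problems were solved in~\cite{BDLS17} by convex programming. Diakonikolas, Karmalkar, Kane, Price and Stewart~\cite{DKKPS19} then showed that iterative filters, running in time $O(\eps N^2d^2)$, suffice.

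Their proof for the mean combines a linear and a quadratic filter. It needs empirical tail bounds for both at every threshold, and it imports the analysis of the dense filter from~\cite{DKKLMS16}. Their proof for PCA controls empirical fourth moments and bootstraps an estimate of the covariance. We show that all of these steps can be avoided.

\subsection{Our Results and Techniques}

Our main subject is Theorem~1.2 of~\cite{DKKPS19} (formally, their Theorem~4.1), which we prove in the following form.

\begin{theorem}[Robust Sparse Mean Estimation]\label{thm:mean}
Let $\mu\in\R^d$ be $k$-sparse, $0<\eps<1/2$ and $0<\tau<1$. Let $S$ be an $\eps$-corrupted set of samples from $\cN(\mu,I)$ of size
\begin{equation}\label{eq:N}
N\ \ge\ 3\big(k^2\ln(5d^2)+\ln(4/\tau)\big)/\eps^2 .
\end{equation}
Given $S$, $k$ and $\eps$, Algorithm~\ref{alg:mean} satisfies the following with probability at least $1-\tau$. It runs in time $O(\eps N^2d^2)$ and returns $\wh\mu$ with
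\[
\|\wh\mu-\mu\|_2=O\Big(\eps\sqrt{\log(1/\eps)}\,\big/\,(1-2\eps)^2\Big).
\]
\end{theorem}

For $\eps$ bounded away from $1/2$, this is the error $O(\eps\sqrt{\log(1/\eps)})$ of~\cite{DKKPS19}. That restriction is implicit in their statement, since no estimator has bounded error as $\eps\to1/2$. Their second theorem follows from the same tools.

\begin{theorem}[Robust Sparse PCA]\label{thm:pca}
Fix a constant $\kappa>1$. Let $v\in\R^d$ be a $k$-sparse unit vector, $0<\rho\le\kappa-1$, $0<\eps<1/2$ and $0<\tau<1$. Let $S$ be an $\eps$-corrupted set of samples from $\cN(0,I+\rho vv^T)$ whose size satisfies~\eqref{eq:N}. Given $S$, $k$ and $\eps$, Algorithm~\ref{alg:pca} satisfies the following with probability at least $1-\tau$. It runs in time $O(\eps N^2d^2)$ and returns $\wh v$ with
\[
\|\wh v\wh v^T-vv^T\|_F=O\big(\kappa\,\eps\log(1/\eps)/\rho\big).
\]
\end{theorem}

The sample size for this error in~\cite{DKKPS19} is $\Omega(k^4\log^4(d/\eps)/\eps^2)$. Running times count arithmetic operations, with the usual $O(k^3)$ charge for an eigenvector of a $k\times k$ matrix.

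The usual analysis of a filter passes through the norm of the empirical covariance. A certificate lemma bounds the error by this norm. A progress lemma, which calls the certificate lemma to control the centering, shows that a large norm lets us remove outliers. We never estimate this norm in the proof of Theorem~\ref{thm:mean}. An exchange argument bounds the total score of the outliers directly in terms of the current error, and we compare it with the total score of the inliers (Proposition~\ref{prop:mean}). This argument and the three-test argument for PCA (Proposition~\ref{prop:pca}) are the parts that are new, to our knowledge. The only outside facts we use are the Gaussian and $\chi^2$ moment generating functions and the size of a net of the sphere.

\subsection{Related Work}

The closest simplification of~\cite{DKKPS19} is due to Cheng et al.~\cite{CDGGKS22}. They introduced the matrix norm that we use and noted its behavior on rank-one matrices, which is what makes a separate linear filter unnecessary. For small $\eps$, they show that approximate stationary points of a non-convex objective give accurate means. Besides concentration, their proof uses a certificate lemma, a landscape theorem, and a convergence analysis of projected gradient descent on a non-smooth objective. Here Proposition~\ref{prop:mean} replaces the first two, and counting zero weights replaces the third. Their method does not give the running time above, and its PCA error is $O(\sqrt{\eps\log(1/\eps)/\rho})$.

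Pensia~\cite{Pen24}, on the way to a subquadratic algorithm, simplified the filtering step of~\cite{DKKPS19} for small $\eps$. That analysis combines a certificate lemma, a progress lemma, and the theorem on randomized filtering in~\cite[Theorem~2.17]{DK23}. In the weaker Huber model, \cite{DKKPP24} obtain optimal error with a more elaborate filter. They also use the norm of~\cite{CDGGKS22} and scores cut off at order $\log(1/\eps)$, and they also refine a rough estimate of the spike, by a reduction to mean estimation. Corruption rates near $1/2$ are treated by filters in the dense case~\cite{ZJS20,HLZ20} and by sum-of-squares in the sparse case~\cite{CSS24}. For fast algorithms beyond Gaussians, see~\cite{IP26}.

Several other ingredients are borrowed. Filtering originates in~\cite{DKKLMS16}, and testing with sparse matrices of unit Frobenius norm is the idea of~\cite{DKKPS19}. The down-weighting step and its invariant are standard (see~\cite{SCV18,ZJS20,DK23}). Our condition on the clean data is a form of stability, or resilience~\cite{DKKLMS16,SCV18}. For PCA we use one step of the truncated power method~\cite{YZ13}, and we examine the residual left by a candidate spike, as is done in~\cite{Li17} by convex programming.

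\subsection{Paper Organization}

Section~\ref{sec:alg} explains the algorithms informally, and Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:mean} and~\ref{sec:pca} prove the two theorems. Both use one concentration lemma, proved in Appendix~\ref{app:good}.

\section{Algorithms}\label{sec:alg}

\paragraph{Overview of Iterative Filtering.}
Each point carries a weight. In each round we choose a sparse quadratic test, score each point by the amount by which it exceeds a fixed cutoff, and lower the weights in proportion to the scores. We stop when the total score is small. We must show that the outliers hold at least half of the total score whenever we continue, and that the estimate is accurate when we stop.

\paragraph{Robust Sparse Mean Estimation.}
Let $m$ be the current weighted mean and let $z$ be the sparse direction in which $\mu-m$ is largest. We would like to use the test $zz^T$, but we do not know $z$. We use instead the test $A$ that correlates best with the empirical covariance minus $I$. The inliers contribute roughly a multiple of $(\mu-m)(\mu-m)^T$ to that matrix, and for this contribution the best test is $zz^T$. Since $A$ wins on the whole sample and $zz^T$ wins on the inliers, $A$ wins on the outliers, up to a small error.

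What remains is one-dimensional. Along $z$, the outliers must balance the inliers about $m$. They are lighter by a factor $(1-\eps)/\eps>1$, so their second moment exceeds the inliers' shift term by that factor.

\paragraph{Robust Sparse PCA.}
Here no centering is needed, and the inliers have small total score under every test. Let $M$ be the empirical second moment minus $I$. The best test for $M$ yields a vector $q$ with constant correlation with $v$, and we estimate $v$ by thresholding $Mq$. The outliers add a positive semidefinite matrix $P$ to $M$, so the error comes from $Pq$. A second test bounds $q^TPq$, and a third bounds $P$ in all sparse directions in terms of the error itself. Cauchy--Schwarz then closes the argument.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic Notation.}
We take $1\le k\le d$ and write $t_+=\max(t,0)$ and $\ip AM=\mathrm{tr}(A^TM)$. Vectors are $d\times1$ matrices. The map $h_k$ zeroes all but $k$ entries of largest magnitude of a vector. The input points are $x_1,\dots,x_N$. We split $[N]$ into inliers $G$ and outliers $E$, with $x_i=y_i$ for $i\in G$ and $|E|\le\eps N$. With $\kappa=1$ in the case of the mean, put
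\[
\ell=\ln(1/\eps),\qquad \beta=1-2\eps,\qquad \sigma=8\sqrt{\kappa\ell},\qquad \delta=\eps\sigma^2 .
\]
Note that $\ell>2/3$ and $\sigma^2\ge\kappa\ge1$.

\paragraph{Sparse Tests.}
A \emph{test} is a $d\times d$ or $d\times 1$ matrix of Frobenius norm $1$ with at most $k$ nonzero rows, each having at most $k$ nonzero entries. Following~\cite{CDGGKS22}, define the norm
\[
\nk M=\max\{\ip AM: A\text{ is a test of the same shape as }M\}\le\|M\|_F .
\]
To find a maximizer, apply $h_k$ to every row of $M$, keep the $k$ longest of the resulting rows, and normalize. We call it $\best(M)$, and we let $\best(0)$ be any fixed test. By this description, all vectors $p,q$ satisfy
\begin{equation}\label{eq:rankone}
\nk{pq^T}=\nk p\,\nk q .
\end{equation}
If $p$ and $q$ are $k$-sparse unit vectors, then $pq^T$ is a test. The next fact is well known.

\begin{fact}\label{fact:thr}
If $p$ is $k$-sparse, then $\|h_k(m)-p\|_2\le3\nk{m-p}$ for every $m\in\R^d$.
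\end{fact}
\begin{proof}
Let $e=h_k(m)-p$. As $h_k(m)$ is a closest $k$-sparse vector to $m$, we have $\|(m-p)-e\|_2\le\|m-p\|_2$. Squaring, and splitting $e$ into two $k$-sparse vectors with disjoint supports, gives $\|e\|_2^2\le2e\cdot(m-p)\le2\sqrt2\,\|e\|_2\nk{m-p}$.
\end{proof}

\paragraph{Down-weighting.}
A \emph{weight vector} is any $w\in[0,1/N]^N$, and $|w|=\sum_iw_i$. Write $a=\sum_{i\in G}w_i$ and $b=\sum_{i\in E}w_i\le\eps$. Call $w$ \emph{admissible} if $a-b\ge\beta$. The uniform weights $w_i=1/N$ are admissible. Admissible weights satisfy
\begin{equation}\label{eq:adm}
a\ge\beta=1-2\eps\qquad\text{and}\qquad(1-\eps)\,b\le\eps a,
\end{equation}
the latter because $\eps(a-b)\ge\beta b$.

Given scores $f_i\ge0$, put $F_G=\sum_{i\in G}w_if_i$, $F_E=\sum_{i\in E}w_if_i$ and $F=F_G+F_E$. When $F>0$, to \emph{down-weight by $f$} is to set
\[
w_i\leftarrow w_i\,(1-f_i/f_{\max})\quad\text{for all }i,\qquad\text{where } f_{\max}=\max\{f_j:w_j>0\}.
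\]
The step is \emph{safe} if $F_E\ge F_G$.

\begin{lemma}\label{lem:filter}
A sequence of safe steps from the uniform weights keeps $w$ admissible and has length at most $2\eps N$.
\end{lemma}
\begin{proof}
A safe step increases $a-b$ by $(F_E-F_G)/f_{\max}\ge0$ and creates a new zero weight. Since $a\ge1-2\eps$, at most $2\eps N$ weights are zero.
\end{proof}

Both algorithms form a matrix $M=\sum_iw_iY_i$. We write $M=M_G+M_E$ for its split into the sums over $G$ and over $E$.

\section{Robust Sparse Mean Estimation}\label{sec:mean}

\begin{algorithm}[H]
\caption{Robust Sparse Mean Estimation}\label{alg:mean}
\begin{algorithmic}[1]
\State $w_i\gets1/N$ for all $i$.
\Loop
\State $m\gets\sum_iw_ix_i/|w|$, \quad $Y_i\gets(x_i-m)(x_i-m)^T-I$, \quad $M\gets\sum_iw_iY_i$.
\State $A\gets\best(M)$, \quad $f_i\gets(\ip A{Y_i}-\sigma^2)_+$.
\If{$\sum_iw_if_i\le400\,\delta/\beta^3$} \Return $\wh\mu=h_k(m)$.
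\EndIf
\State Down-weight by $f$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:mean}}

We need one kind of condition on the clean data.

\begin{definition}
A sequence $Z_1,\dots,Z_N$ of vectors or matrices is \emph{$K$-good} if every weight vector $u$ satisfies
\[
\Nk{\sum_iu_iZ_i}\le K\big(\eps+\min\{|u|,1-|u|\}\big).
\]
\end{definition}

\begin{lemma}\label{lem:good}
Let $g_1,\dots,g_N$ be independent samples from $\cN(0,\Sigma)$, where $\Sigma\preceq\kappa I$ and $N$ satisfies~\eqref{eq:N}. With probability at least $1-\tau$, the sequence $(g_i)$ is $\sigma$-good and the sequence $(g_ig_i^T-\Sigma)$ is $\sigma^2$-good.
\end{lemma}

The proof is in Appendix~\ref{app:good}. For the rest of this section, assume that its conclusion holds for $g_i=y_i-\mu$ and $\Sigma=I$.

\begin{proposition}\label{prop:mean}
Consider a round of Algorithm~\ref{alg:mean} in which $w$ is admissible, and define $\lambda\ge0$ by $\nk{m-\mu}=\lambda\eps\sigma$. Then
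\[
F_G/\delta\ \le\ \eps\,a\lambda^2+3(\lambda+1)
\qquad\text{and}\qquad
F_E/\delta\ \ge\ (1-\eps)\,a\lambda^2-12(\lambda+1).
\]
\end{proposition}

We first deduce the theorem. Suppose that $w$ is admissible and $F_E<F_G$. The proposition gives $\beta a\lambda^2<15(\lambda+1)$. Since $a\ge\beta$, this forces $\lambda\le16/\beta^2$, and therefore
\[
F/\delta<2F_G/\delta\le a\lambda^2+6(\lambda+1)\le21(\lambda+1)/\beta<400/\beta^3 .
\]
So the algorithm stops in such a round. Every step it takes is thus safe, and by Lemma~\ref{lem:filter} it stops within $2\eps N+1$ rounds, with admissible weights. A round costs $O(Nd^2)$ operations.

In the last round $F_E\le F\le400\,\delta/\beta^3$, so the proposition gives $\beta\lambda^2/2\le12(\lambda+1)+400/\beta^3$. Hence $\lambda=O(1/\beta^2)$. By Fact~\ref{fact:thr}, $\|\wh\mu-\mu\|_2\le3\lambda\eps\sigma=O(\eps\sqrt\ell/\beta^2)$, as claimed.

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
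Put $\Delta=\mu-m$, $r=\nk\Delta$ and $\eta=\sigma r+\eps\sigma^2$. Since $r^2=\delta\eps\lambda^2$ and $\eta=\delta(\lambda+1)$, we must prove
\[
F_G\le ar^2+3\eta\qquad\text{and}\qquad F_E\ge\frac{1-\eps}{\eps}\,ar^2-12\eta .
\]
For $i\in G$ we have $Y_i=\Delta\Delta^T+(g_ig_i^T-I)+g_i\Delta^T+\Delta g_i^T$. By goodness and~\eqref{eq:rankone}, every weight vector $u$ supported on $G$ satisfies
\begin{equation}\label{eq:inliers}
\Nk{\sum_iu_iY_i-|u|\,\Delta\Delta^T}\le(\sigma^2+2\sigma r)\big(\eps+\min\{|u|,1-|u|\}\big).
\end{equation}
Note that $\eps(\sigma^2+2\sigma r)\le\eta$ and $\nk{\Delta\Delta^T}=r^2$.

\smallskip\noindent\emph{The inliers.}
Let $u$ be $w$ restricted to $\{i\in G:f_i>0\}$, so that $|u|\le a\le1$. By~\eqref{eq:inliers},
\[
F_G=\Big\langle A,\sum_iu_iY_i\Big\rangle-\sigma^2|u|\ \le\ |u|\,(r^2+2\sigma r)+\eta\ \le\ ar^2+3\eta .
\]

\noindent\emph{The exchange.}
Let $z=\best(\Delta)$, so that $z\cdot\Delta=r$. The test $A$ is optimal for $M$, and the test $zz^T$ is optimal for $\Delta\Delta^T$. Hence $\ip{A-zz^T}{M-a\Delta\Delta^T}\ge0$. Applying~\eqref{eq:inliers} to $w$ restricted to $G$, with $1-a\le2\eps$, gives $\nk{M_G-a\Delta\Delta^T}\le3\eta$. As $M_E=(M-a\Delta\Delta^T)-(M_G-a\Delta\Delta^T)$, we obtain
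\begin{equation}\label{eq:exchange}
\ip A{M_E}\ge z^TM_Ez-6\eta .
\end{equation}

\noindent\emph{The outliers.}
Let $s_i=z\cdot(m-x_i)$. Then $\sum_iw_is_i=0$, and $s_i=-r-z\cdot g_i$ for $i\in G$. Goodness of $(g_i)$ thus gives $\sum_{i\in E}w_is_i\ge ar-3\eps\sigma$. Let $t=(1-\eps)r/\eps$, so that $bt\le ar$ by~\eqref{eq:adm}. From $s_i^2\ge2ts_i-t^2$ we get
\[
z^TM_Ez+b=\sum_{i\in E}w_is_i^2\ \ge\ t\,(2ar-6\eps\sigma-bt)\ \ge\ \frac{1-\eps}{\eps}\,ar^2-6\sigma r .
\]
Combining this with~\eqref{eq:exchange} and $b(1+\sigma^2)\le2\eps\sigma^2$ yields
\[
F_E\ \ge\ \ip A{M_E}-b\sigma^2\ \ge\ \frac{1-\eps}{\eps}\,ar^2-6\sigma r-2\eps\sigma^2-6\eta\ \ge\ \frac{1-\eps}{\eps}\,ar^2-12\eta .\qedhere
\]
\end{proof}

\section{Robust Sparse PCA}\label{sec:pca}

\begin{algorithm}[H]
\caption{Robust Sparse PCA}\label{alg:pca}
\begin{algorithmic}[1]
\State $w_i\gets1/N$ and $Y_i\gets x_ix_i^T-I$ for all $i$.
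\Loop
\State $M\gets\sum_iw_iY_i$, \quad $A_1\gets\best(M)$.
\State $q\gets$ a top unit eigenvector of $A_1A_1^T$, \quad $A_2\gets qq^T$.
\State $\wh v\gets\best(Mq)$, \quad $\wh\Theta\gets\nk M\,\wh v\wh v^T$, \quad $A_3\gets\best(M-\wh\Theta)$.
\If{for some $j\in\{1,2,3\}$ the scores $f_i=(\ip{A_j}{Y_i}-2\sigma^2)_+$ have $\sum_iw_if_i>2\delta$}
\State Down-weight by the first such $f$.
\Else
\State \Return $\wh v$.
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

We now prove Theorem~\ref{thm:pca}. The matrix $A_1A_1^T$ is nonzero and is supported on a $k\times k$ principal submatrix. Hence $q$ is $k$-sparse, $A_2$ is a test, and a round costs $O(Nd^2)$ operations.

Let $\Theta=\rho vv^T$, so that $\nk\Theta=\rho\le\sigma^2$. By Lemma~\ref{lem:good}, we may assume that $(y_iy_i^T-I-\Theta)$ is $\sigma^2$-good. For any of the three tests, let $u$ be $w$ restricted to $\{i\in G:f_i>0\}$. Then
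\[
F_G=\Big\langle A_j,\sum_iu_iY_i\Big\rangle-2\sigma^2|u|\ \le\ \rho|u|+\sigma^2(\eps+|u|)-2\sigma^2|u|\ \le\ \delta .
\]
A step with $F>2\delta$ is therefore safe. By Lemma~\ref{lem:filter}, the algorithm stops within $2\eps N+1$ rounds, with admissible weights. Since $\delta=64\kappa\eps\ell$, the following proposition completes the proof.

\begin{proposition}\label{prop:pca}
When Algorithm~\ref{alg:pca} stops, $r:=\rho\,\|\wh v\wh v^T-vv^T\|_F$ is $O(\delta)$.
\end{proposition}

\begin{proof}
As $r\le\sqrt2\rho$, we may assume that $\rho\ge150\delta$. Let $R=M-\Theta$ and $P=\sum_{i\in E}w_ix_ix_i^T\succeq0$. Goodness gives $\nk{M_G-\Theta}\le3\eps\sigma^2+(1-a)\rho\le5\delta$. The stopping rule gives $\ip{A_j}{M_E}\le2\delta+2\sigma^2b\le4\delta$ for each $j$. Since $R=(M_G-\Theta)+M_E$ and $M_E=P-bI$,
\begin{align}
\ip{A_j}R&\le9\delta&&\text{for }j=1,2,3,\label{eq:pass}\\
|p^T(R-P)p'|&\le6\delta&&\text{for all $k$-sparse unit vectors }p,p'.\label{eq:psd}
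\end{align}

\noindent\emph{The vector $q$ correlates with $v$.}
By~\eqref{eq:psd}, and by~\eqref{eq:pass} for $A_1$,
\[
\rho-6\delta\ \le\ v^TMv\ \le\ \nk M=\ip{A_1}M\ \le\ \rho\,v^TA_1v+9\delta .
\]
Hence $\nk M$ is within $9\delta$ of $\rho$, and $v^TA_1v\ge0.9$. The matrix $A_1A_1^T\succeq0$ has trace $1$, so $A_1A_1^T\preceq qq^T+I/2$. Thus $0.81\le\|A_1^Tv\|_2^2\le(q\cdot v)^2+1/2$. Replacing $v$ by $-v$ if necessary, we have $c:=\rho\,(q\cdot v)\ge\rho/2$.

\smallskip\noindent\emph{The error is controlled by $Rq$.}
We have $Mq=cv+Rq$. By Fact~\ref{fact:thr}, the vector $h=h_k(Mq)=\|h\|_2\,\wh v$ is within $3\nk{Rq}$ of $cv$. So $c\,\|\wh v-v\|_2\le\big|c-\|h\|_2\big|+\|h-cv\|_2\le6\nk{Rq}$, and
\[
r\le2\rho\,\|\wh v-v\|_2\le24\nk{Rq}.
\]

\noindent\emph{In turn, $Rq$ is controlled by the error.}
We have $\nk{\wh\Theta-\Theta}\le9\delta+r$. By~\eqref{eq:pass} for $A_3$,
\[
\nk R\ \le\ \ip{A_3}{M-\wh\Theta}+\nk{\wh\Theta-\Theta}\ \le\ \ip{A_3}R+2\nk{\wh\Theta-\Theta}\ \le\ 27\delta+2r .
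\]
Let $z=\best(Rq)$. Then~\eqref{eq:psd} gives $z^TPz\le33\delta+2r$. Together with~\eqref{eq:pass} for $A_2$, it also gives $q^TPq\le15\delta$. By Cauchy--Schwarz for the form $P$,
\[
r/24\ \le\ \nk{Rq}=z^TRq\ \le\ 6\delta+z^TPq\ \le\ 6\delta+\sqrt{15\delta\,(33\delta+2r)} .
\]
This implies $r=O(\delta)$.
\end{proof}

\section{Conclusion}

Each theorem of~\cite{DKKPS19} follows from one concentration lemma, the standard down-weighting step, and one deterministic proposition. We have not optimized the constants or the dependence on $1-2\eps$, and we have not evaluated these variants of the algorithms experimentally.

\appendix

\section{Proof of Lemma~\ref{lem:good}}\label{app:good}

Let $Z_i$ be either $\sqrt{\ell/\kappa}\,g_i$ or $(g_ig_i^T-\Sigma)/(4\kappa)$. It suffices to show that, in each case, $(Z_i)$ is $8\ell$-good with probability at least $1-\tau/2$. Indeed, rescaling then gives the constants $8\sqrt{\kappa\ell}=\sigma$ and $32\kappa\ell\le\sigma^2$.

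In both cases,
\begin{equation}\label{eq:mgf}
\E\,e^{\ip A{Z_i}}\le e^{\ell\|A\|_F^2}\qquad\text{whenever }\|A\|_F\le1 .
\end{equation}
In the first case, $\ip A{Z_i}$ is a centered Gaussian of variance at most $\ell\|A\|_F^2$. In the second, diagonalizing $\Sigma^{1/2}(A+A^T)\Sigma^{1/2}/(8\kappa)$ shows that it is distributed as $\sum_jc_j(\gamma_j^2-1)$, with independent standard Gaussians $\gamma_j$ and $\sum_jc_j^2\le\|A\|_F^2/16$. Then~\eqref{eq:mgf} follows from $\E\,e^{c(\gamma_j^2-1)}=e^{-c}(1-2c)^{-1/2}\le e^{2c^2}$, which holds for $|c|\le1/4$.

Fix a test $A$ and let $\xi_i=\ip A{Z_i}$. By~\eqref{eq:mgf},
\[
\E\,e^{\eps\xi_i}\le e^{\eps^2\ell}\qquad\text{and}\qquad\E\,e^{(\xi_i-2\ell)_+}\le1+e^{-2\ell}\,\E\,e^{\xi_i}\le1+\eps\le e^{\eps}.
\]
By independence and Markov's inequality, the bounds
\begin{equation}\label{eq:two}
\frac1N\sum_i\xi_i\le2\eps\ell\qquad\text{and}\qquad\frac1N\sum_i(\xi_i-2\ell)_+\le2\eps\ell
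\end{equation}
fail with probability at most $e^{-\eps^2\ell N}$ and $e^{-\eps(2\ell-1)N}$, respectively. Both are at most $e^{-\eps^2N/3}$. The second bound implies $\sum_iu_i\xi_i\le2\ell(\eps+|u|)$ for all weight vectors $u$ at once.

The set of tests is a union of at most $d^{2k^2}$ unit spheres of coordinate subspaces of dimension at most $k^2$. The unit sphere of $\R^n$ has a $1/2$-net of at most $5^n$ points~\cite[Corollary~4.2.13]{Ver18}. So there is a family $\mathcal A$ of at most $(5d^2)^{k^2}$ tests with $\nk M\le2\max_{A\in\mathcal A}\ip AM$ for every $M$. By~\eqref{eq:N} and a union bound, \eqref{eq:two} holds for all $A\in\mathcal A$ with probability at least $1-\tau/2$. On this event, for every weight vector $u$,
\[
\Nk{\frac1N\sum_iZ_i}\le4\eps\ell\qquad\text{and}\qquad\Nk{\sum_iu_iZ_i}\le4\ell(\eps+|u|).
\]
Applying the second inequality to the weights $1/N-u_i$ and adding the first gives $\nk{\sum_iu_iZ_i}\le4\ell(2\eps+1-|u|)$ as well. Hence $(Z_i)$ is $8\ell$-good. \qed

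\end{document}
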